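# The Privacy Exponent of Distance-Sensitive Set Representations in Planar and Minor-Closed Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distance-sensitive set representation encodes a set $S$ of at most $k$ points. It accepts queries within distance $r$ of $S$ and rejects those farther than $cr$, each with error at most $\alpha$. Cesaretti built differentially private representations from partitions of the metric, with road networks as a running example. For $c<3$, the privacy parameter of these constructions is unbounded already on trees.

We determine the worst-case cost on the weighted graphs of every proper minor-closed class, up to factors logarithmic in $1/(c-1)$. Let $c=1+\eta\le2$ and $\alpha\le1/4$. The optimal privacy parameter lies between $\Omega(\eta^{-w}\log\frac1\alpha)$ and $O(\eta^{-w}\log\frac2\eta\log\frac1{\eta\alpha})$, where $w$ is an explicit integer determined by the class. The upper bound is independent of $k$, of the size of the graph and of its doubling dimension.

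The exponent is $2$ for planar graphs, $w$ for treewidth at most $w$, and $h-2$ for $K_h$-minor-free graphs. For these classes we match the lower bound up to constants whenever $\alpha\le\eta$. The lower bound applies to arbitrary representations, even for $k=1$. For classes containing all trees, the same exponent governs the space per element, not counting a data-independent random seed.

**Keywords:** differential privacy, distance-sensitive filters, planar metrics, graph minors, weak colouring numbers.

## 1 Introduction

A *distance-sensitive set representation* [17] lets its user test whether a point is close to a stored set. If it is differentially private, it can be published. Cesaretti [4] obtains such representations by partitioning the space and storing the occupied cells in a private membership structure [19]. The privacy parameter is $\ln(2\kappa/\alpha)$, where the *straddle number* $\kappa$ is the largest number of cells met by a ball of radius $r$.

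The running example of [4] is exposure notification on a road network at $c=2$. There $\kappa$ is bounded through the doubling constant, which, as that paper observes, one hub can make large. Road networks are also commonly modelled as planar. We ask how much privacy follows from planarity alone or, more generally, from excluding minors.

### 1.1 Why partitions do not suffice

Take a tree with a centre and $n$ legs of two unit edges each, and let $r=1$ and $c<3$. The reduction of [4], even in its general form [4, Theorem 3.8], requires every cell meeting $B(q,r)$ to lie inside $B(q,cr)$. Applying this at the leaves shows that the $n$ neighbours of the centre lie in different cells. Hence $\kappa\ge n$ for every usable partition.

To obtain a bound independent of $n$, we let each point write several keys. Every key costs privacy, so the problem is to write as few as possible.

### 1.2 Our approach: one key per bundle

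Distances in minor-free graphs are often approximated through *portals*, vertices close to shortest paths [21]. We group portals into *bundles*. A point writes one key per bundle, recording its rounded distances to all portals in that bundle. A VC-dimension argument shows that only polynomially many such records occur. The privacy cost is therefore about linear in the number of bundles per point and only logarithmic in their size.

To find good bundles, we delete a small random fraction of the vertices and partition the rest into small connected sets whose quotient has bounded treewidth. Since the sets are connected, the quotient stays in the original class. This lets us use sharp bounds for the bounded-treewidth members of that class.

For the lower bound, we encode a long word in one vertex so that distance queries can test each of its prefixes.

### 1.3 Results

**Definition 1.1 (Exponent of a class).** Let $\mathcal T_0$ be the class of edgeless graphs. For $w\ge1$, a *$w$-attachment* to a graph adds a disjoint copy $F$ of a member of $\mathcal T_{w-1}$, together with any set of edges between $F$ and one old vertex. Let $\mathcal T_w$ consist of the graphs obtainable from one vertex by $w$-attachments. The *exponent* of a proper minor-closed class $\mathcal G$ is the least $w\ge0$ with $\mathcal T_{w+1}\not\subseteq\mathcal G$.

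Thus $\mathcal T_1$ is the class of forests. By induction, the classes $\mathcal T_w$ are nested, members of $\mathcal T_w$ have treewidth at most $w$, and $K_{w+1},K_{w,m}\in\mathcal T_w$ for all $m$. These facts show that the exponent is finite and give Table 1.

| Class | Exponent |
|---|---|
| Bounded pathwidth | $0$ |
| Forests; outerplanar graphs | $1$ |
| Planar graphs; bounded genus | $2$ |
| Treewidth at most $w$ | $w$ |
| $K_h$-minor-free, $h\ge3$ | $h-2$ |
| $K_{s,m}$-minor-free, $m\ge s\ge2$ | $s-1$ |

*Table 1: Exponents of some minor-closed classes.*

Let $\varepsilon^*(\mathcal G,\eta,\alpha)$ be the infimum of those $\varepsilon$ for which every connected weighted graph in $\mathcal G$ has a pure $\varepsilon$-differentially private $(1+\eta,r,\alpha)$-representation, for all $r$ and $k$.

**Theorem 1.2 (Main theorem).** *Let $\mathcal G$ be a non-empty proper minor-closed class of exponent $w$, and let $0<\eta\le1$ and $0<\alpha\le1/4$. With constants depending only on $\mathcal G$,*
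$$\Omega\Big(\eta^{-w}\log\frac1\alpha\Big)\le\varepsilon^*(\mathcal G,\eta,\alpha)\le O\Big(\eta^{-w}\log\frac2\eta\,\log\frac1{\eta\alpha}\Big).$$
*The factor $\log(2/\eta)$ can be dropped for planar graphs, for treewidth at most $w\ge1$, and for $K_h$-minor-free graphs with $h\ge3$.*

In particular, planar graphs have
$$\varepsilon^*=\Theta\Big(\frac{\log(1/\alpha)}{(c-1)^2}\Big)\qquad\text{for }1<c\le2,\quad \alpha\le\min\{c-1,1/4\}.$$
At $c=2$, every planar network admits $\varepsilon=O(\log(1/\alpha))$, whatever its doubling dimension.

**Space.** Our constructions use $O(k\varepsilon)$ bits in expectation beyond a data-independent seed. For $w\ge1$, the worst case requires $\Omega(k\eta^{-w}\log(1/\alpha))$ bits, even without privacy and with the seed free.

**Scope of the lower bound.** The privacy lower bound holds for $k=1$, for unit edge lengths, and for $(\varepsilon,\delta)$-privacy with $\delta\le1/8$.

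### 1.4 Related work and what is new

**Distance sketches.** The closest upper-bound technique is that of Esperet, Harms and Kupavskii [8], who sketch small distances by hashing weakly reachable vertices. Writing one key per such vertex, with the bounds of [12, 13], would give exponent $3$ for planar graphs and $w+1$ in general. Bundling removes this extra power. Counting distance profiles through VC dimension follows [6, 16, 18], and randomized response on hashed bits follows [2].

**Decompositions.** Our carving procedure is a variant of the cop decomposition [1, 3, 12]. The first two steps of Lemma 4.4 are a fractional treedepth-fragility argument in the style of Dvořák and Sereni [7]; see [14] for sharper rates. The third step produces the small connected parts that we need.

**Lower bounds.** Our hard graphs adapt the recursion of Grohe et al. [10] so that it controls actual distances. Sokołowski [20] constructs related ordered patterns in powers of sparse graphs. The passage from prefix queries to privacy combines packing [11] with the augmented-indexing ideas of Feldman and Xiao [9] and Jayram and Woodruff [15].

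We know of no earlier determination of the exponent for planar graphs or for general minor-closed classes, for either privacy or space.

### 1.5 Organization

Section 2 states the definitions and the cited tools. Section 3 reduces privacy to bundles, and Section 4 constructs them. Section 5 proves the lower bounds. Section 6 assembles Theorem 1.2 and discusses the remaining gaps.

## 2 Preliminaries

### 2.1 Representations

Graphs are finite. A connected graph with positive edge lengths defines a shortest-path metric $d$ on its vertices. The graph is public.

**Definition 2.1 ([4]).** A *$(c,r,\alpha)$-representation* consists of a randomized encoder $\mathsf{Rep}$ and a decoder $\mathsf{Query}$. For every set $S$ of at most $k$ vertices and every vertex $q$, $\mathsf{Query}(\mathsf{Rep}(S),q)$ accepts

- with probability at least $1-\alpha$ if $d(q,S)\le r$;
- with probability at most $\alpha$ if $d(q,S)>cr$.

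It is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[\mathsf{Rep}(S)\in E]\le e^\varepsilon\Pr[\mathsf{Rep}(S')\in E]+\delta$$
for every event $E$ and all $S,S'$ that differ by adding or removing one vertex. It is *pure* if $\delta=0$.

Encoder and decoder may share a random *seed* independent of $S$. The seed counts as part of the output for privacy, but we do not count it as space. Drawing it inside $\mathsf{Rep}$ and appending it to the release makes our constructions oblivious in the sense of [4, Definition 2.8]. Our lower bounds also cover non-oblivious representations.

### 2.2 Tools from graph structure theory

The *quotient* of a graph by a partition has one vertex per part, with two parts adjacent when an edge joins them. If the parts are connected, the quotient is a minor.

**Fact 2.2 (Shortcut partitions [5, Theorem 1.2]).** *For each $h$ there is an integer $A_h\ge1$ with the following property. For every $\sigma>0$, every connected weighted $K_h$-minor-free graph has a partition into connected clusters of diameter at most $\sigma$. For all $x,q$, the quotient contains a path from the cluster of $x$ to that of $q$, with at most $A_h\lceil d(x,q)/\sigma\rceil$ edges, all of whose clusters meet a shortest $x$–$q$ path.*

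Fix an order on the vertices of a graph $H$. A vertex $u$ is *weakly $R$-reachable* from $v$ if it is the earliest vertex of some $u$–$v$ path with at most $R$ edges. We omit $R$ when the length is unrestricted. The *weak colouring number* $\mathrm{wcol}_R(H)$ is the minimum, over orders, of the largest number of vertices weakly $R$-reachable from one vertex.

An order has *width at most $j$* if, for every $v$, the component of $v$ in $H[\{u:u\ge v\}]$ has at most $j$ neighbours before $v$. Treewidth is the minimum width of an order.

**Fact 2.3 ([10]; see [12, Theorem 2.1]).** *Under an order of width at most $j$, at most $\binom{R+j}{j}$ vertices are weakly $R$-reachable from any vertex.*

**Fact 2.4 ([12, Section 6]).** *The vertices of a maximal planar graph $J$ can be partitioned into paths $P_1,\dots,P_n$ as follows. With $J_i=J[P_i\cup\dots\cup P_n]$, each $P_i$ is a shortest path in $J_i$, and each component of $J_i$ is adjacent to at most two of $P_1,\dots,P_{i-1}$.*

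The *rooted 2-treedepth* $\mathrm{rtd}_2$ of a one-vertex graph is $1$. For a larger graph $X$ it is the minimum of
$$\max\{\mathrm{rtd}_2(X[A]),\ \mathrm{rtd}_2(X[B\setminus A])+|A\cap B|\}$$
over separations $(A,B)$ with $|A\cap B|\le1$ and with $A$ and $B\setminus A$ non-empty. Induction on attachments gives $\mathrm{rtd}_2(X)\le w+1$ for $X\in\mathcal T_w$.

**Fact 2.5 (Hodor, La, Micek and Rambaud [13]).** *If $j\ge2$ and $\mathrm{rtd}_2(X)\le j$, then every $X$-minor-free graph $H$ satisfies, for $R\ge2$,*
$$\mathrm{wcol}_R(H)=O_{X,j}\big((\mathrm{tw}(H)+1)R^{j-2}\log R\big).$$

## 3 The Bundle Framework

### 3.1 Bundles and profiles

**Definition 3.1 (Bundle system).** A *bundle system* of load $N$ and size $M$ on a graph $J$ gives each vertex $v$ a list $W(v)$ of at most $N$ vertex sets, called *bundles*, each of size at most $M$. It *serves* a path with ends $u,v$ if some bundle in $W(u)\cap W(v)$ meets the path.

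We call $J$ *$(R,N,M,\beta)$-bundled* if some random system of load $N$ and size $M$ serves each path of at most $R$ edges with probability at least $1-\beta$. One-vertex paths are included.

Given $\sigma>0$ and an integer $s\ge0$, let $\hat d(x,z)$ be the least element of $\{0,\sigma,\dots,s\sigma,\infty\}$ that is at least $d(x,z)$. The *profile* of $x$ on a set $Z$ is the vector $(\hat d(x,z))_{z\in Z}$.

**Lemma 3.2 (Few profiles; cf. [6, 16]).** *In a connected weighted $K_h$-minor-free graph with $h\ge3$, the vertices have at most $(|Z|(s+1)+1)^{h-1}$ distinct profiles on $Z$.*

*Proof.* We first show that balls cannot shatter $h$ vertices $a_1,\dots,a_h$. Assign every vertex to its nearest $a_i$, breaking ties by index. The resulting cells $V_i$ are connected.

Suppose that a ball centred at $x$ contains $a_i,a_j$ and no other $a_l$. A vertex on a shortest path from $x$ to $a_i$ is strictly closer to $a_i$ than to any $a_l$ with $l\ne i,j$, so it lies in $V_i\cup V_j$. The same holds for $a_j$. Hence $V_i$ and $V_j$ are adjacent, and shattering would give a $K_h$ minor.

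For $z\in Z$ and $0\le j\le s$, attach a leaf $z_j$ to $z$ by an edge of length $(s+1-j)\sigma$. This creates no $K_h$ minor. For an original vertex $x$, we have $d(x,z)\le j\sigma$ exactly when $z_j\in B(x,(s+1)\sigma)$. So the profile of $x$ is determined by the trace of a ball on the new leaves, and the Sauer–Shelah lemma gives the bound. □

### 3.2 The construction

Let $\mathcal G$ be minor-closed with $K_h\notin\mathcal G$, $h\ge3$. Let $G\in\mathcal G$ be connected and weighted, and put
$$c=1+\eta\le2,\qquad \sigma=\eta r/3,\qquad s=\lfloor cr/\sigma\rfloor,\qquad R=A_h\lceil3/\eta\rceil.$$
Take the clusters of Fact 2.2. Their quotient $J$ belongs to $\mathcal G$. Suppose that $J$ is $(R,N,M,\alpha/2)$-bundled, and draw a bundle system.

Choose one vertex of each cluster as its centre, and identify a bundle with the set of centres of its clusters. For a vertex $x$ of $G$, write $W(x)$ for the list of its cluster.

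A *key* is a pair $(Z,f)$, where $Z$ is a bundle and $f$ is the profile on $Z$ of some vertex of $G$.

- A data point $x$ *writes* the key $(Z,\hat d(x,\cdot)|_Z)$ for each $Z\in W(x)$.
- A query $q$ *probes* every key $(Z,f)$ with $Z\in W(q)$ and $\min_{z\in Z}\,(f(z)+d(z,q))\le cr$.

Since $s\le6/\eta$, Lemma 3.2 bounds the number of probes by
$$K=N(8M/\eta)^{h-1}.$$

Draw a hash function from keys to $Q=\lceil2kNK/\alpha\rceil$ positions, with pairwise collision probability at most $1/Q$. This function and the bundle system form the seed.

**Encoding.** In an all-zero array of length $Q$, set the positions of all keys written by points of $S$ to $1$. Flip each bit independently with probability $p=\alpha/(2K)$, and release the array.

**Querying.** Accept if the position of some probed key holds a $1$.

### 3.3 Analysis

**Theorem 3.3 (Main reduction).** *This construction is a pure $\varepsilon$-differentially private $(c,r,\alpha)$-representation with*
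$$\varepsilon=N\ln\frac{2K}{\alpha}=O_h\Big(N\log\frac{NM}{\eta\alpha}\Big).$$
*It uses $O(k\varepsilon)$ bits in expectation beyond the seed.*

*Proof.* *Privacy.* Fix the seed. Adding a point changes at most $N$ bits before flipping. Each contributes a likelihood ratio of at most $(1-p)/p\le2K/\alpha$.

*Soundness.* If $x$ writes a key that $q$ probes, then for some $z$,
$$d(x,q)\le\hat d(x,z)+d(z,q)\le cr.$$
A far query therefore probes no written key. A probed key collides with a written one with total probability at most $KkN/Q\le\alpha/2$. Some probed position is flipped with probability at most $Kp=\alpha/2$.

*Completeness.* Let $x\in S$ and $d(x,q)\le r$. Fix the path in $J$ given by Fact 2.2. It has at most $R$ edges, so it is served with probability at least $1-\alpha/2$.

In that event some $Z\in W(x)\cap W(q)$ contains a centre $z$ within $\sigma$ of a shortest $x$–$q$ path. Thus
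$$d(x,z)+d(z,q)\le r+2\sigma=cr-\sigma.$$
Rounding $d(x,z)$ up to a multiple of $\sigma$ adds at most $\sigma$ and gives a value at most $cr$. Hence $\hat d(x,z)+d(z,q)\le cr$, and $q$ probes a key written by $x$. Its bit is flipped with probability $p\le\alpha/2$.

*Space.* The expected number of ones is at most $kN+pQ\le2kN+1$. Split the array into $kN$ blocks of length $O(K/\alpha)$. For each block, write its number of ones in unary, followed by their offsets. This takes $O(kN\log(K/\alpha))$ bits in expectation. □

## 4 Instantiations in Minor-Closed Classes

All graphs in this section are unweighted.

### 4.1 Planar graphs

**Proposition 4.1.** *For $R\ge1$, every planar graph is $\big(R,\,2\binom{R+2}{2},\,2R,\,0\big)$-bundled.*

*Proof.* Adding edges only adds paths to be served, so assume that the graph is maximal planar and apply Fact 2.4. Cut each $P_i$ into consecutive segments of $2R$ vertices, the last possibly shorter. Put a segment of $P_i$ in $W(v)$ if $v\in J_i$ and the segment is within distance $R$ of $v$ in $J_i$.

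If $P_i$ contributes to $W(v)$, then in the quotient it is weakly $R$-reachable from the part containing $v$. The order $P_1,\dots,P_n$ has width at most two, so by Fact 2.3 at most $\binom{R+2}{2}$ paths contribute.

As $P_i$ is a shortest path in $J_i$, its vertices within distance $R$ of $v$ in $J_i$ are at most $2R$ apart along $P_i$. They therefore meet at most two segments.

Finally, take a path with at most $R$ edges, and let $i$ be least such that it meets $P_i$. The path lies in $J_i$. Any segment of $P_i$ that it meets is in the lists of both its ends. □

### 4.2 Small connected parts

Call an ordered graph *$j$-simplicial* if the earlier neighbours of each vertex form a clique of size at most $j$. This property passes to induced subgraphs.

In such a graph, no interior vertex of an induced path is later than both its neighbours on the path. An induced path that starts at its earliest vertex is therefore increasing. This has two consequences.

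- The order has width at most $j$. Indeed, a path from $u<v$ to $v$ through vertices later than $v$ shortens to an induced path, which must be a single edge.
- All vertices weakly reachable from a given vertex lie on one increasing path. Indeed, when they are listed in order, each is weakly reachable from the next, and the witnessing paths shorten to increasing ones.

**Lemma 4.2 (cf. [7]).** *Let $H$ be $j$-simplicial and let $a\ge2$ be an integer. One can delete a random set, containing each vertex with probability at most $j/a$, so that every remaining increasing path has at most $a^j$ vertices.*

*Proof.* For $j=0$ there are no edges. For $j\ge1$, treat each component separately and form breadth-first layers from its earliest vertex.

Shortest paths from this root are increasing, so every edge between two layers has its earlier end closer to the root. Every other vertex thus has an earlier neighbour outside its own layer, and each layer is $(j-1)$-simplicial.

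Delete the layers in a uniformly random residue class modulo $a$, and apply induction inside each layer. A remaining increasing path visits fewer than $a$ layers and never returns to one. It has at most $a^{j-1}$ vertices in each. □

**Carving.** Let $J$ be an ordered $K_h$-minor-free graph with $h\ge3$. A vertex is *free* until it is deleted or placed in a part. While free vertices remain, do the following.

1. Take a component $D$ of the graph induced by the free vertices. Its earliest vertex $v$ is the *root*.
2. Choose $\rho\in\{1,2,\dots,\infty\}$. Delete the vertices at distance exactly $\rho$ from $v$ in $D$, and let $D^\circ$ be the set of those at smaller distance.
3. For each existing part adjacent to $D^\circ$, choose a neighbour of that part in $D^\circ$ and a shortest path in $D$ from $v$ to it. The new part consists of $v$ and these paths.

**Lemma 4.3.** *Each carved part is a union of at most $h-2$ shortest paths in $D$ from its root. The quotient by the parts, ordered by creation time, is $(h-2)$-simplicial.*

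*Proof.* We maintain the invariant that the parts adjacent to any free component are pairwise adjacent.

After a step, a free component inside $D$ either lies in $D^\circ$ or has no neighbour in $D^\circ$. In the first case, every old part adjacent to it is adjacent to the new part. In the second case, it is not adjacent to the new part. Other components are unaffected, so the invariant is preserved.

The parts adjacent to $D$, together with $D$, form a clique minor. There are therefore at most $h-2$ of them, and both claims follow. □

**Lemma 4.4 (Small connected parts).** *Let $J$ be $K_h$-minor-free with $h\ge3$, and let $a\ge2$ be an integer. One can delete a random set, containing each vertex with probability at most $h/a$, and partition the rest into connected sets of size at most $h^2a^{2h-2}$ whose quotient has treewidth at most $h-2$.*

*Proof.* Put $\tau=a^{h-2}$, $b=a\tau$ and $\tau'=hb\tau$.

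*Step 1 (few reachable parts).* Carve $J$ in any order, always with $\rho=\infty$. This gives parts $P_1,P_2,\dots$ with components $D_i$ and roots $v_i$. Apply Lemma 4.2 to the quotient and delete the selected parts, leaving a graph $J'$. Each vertex is deleted with probability at most $(h-2)/a$.

For a surviving $P_i$, let $E_i\subseteq D_i$ be its component in $J'-(P_1\cup\dots\cup P_{i-1})$. If $y\in E_i$, then $P_i$ is weakly reachable from the part of $y$ in the surviving quotient. All such parts lie on one increasing path. Hence each vertex belongs to at most $\tau$ sets $E_i$.

*Step 2 (few reachable vertices).* For each surviving $P_i$, choose a uniform residue modulo $b$, and delete every $y\in E_i$ for which $d_{D_i}(v_i,y)$ has that residue. Each vertex is deleted with probability at most $\tau/b=1/a$. Call the remaining graph $J''$, and order it by part index, breaking ties arbitrarily.

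Fix $y\in J''$, and suppose that some vertex of $P_i$ is weakly reachable from $y$ in $J''$. All such vertices of $P_i$ lie in the component of $y$ in $J''-(P_1\cup\dots\cup P_{i-1})$. This component is contained in $E_i$, so there are at most $\tau$ choices of $i$.

The component is connected and avoids a residue class of the breadth-first layers of $D_i$. It therefore occupies fewer than $b$ layers, and by Lemma 4.3 it contains at most $(h-2)b$ vertices of $P_i$. In total, at most $\tau'$ vertices are weakly reachable from $y$.

*Step 3 (small parts).* Discard the old parts and carve $J''$ in the order just defined. At each step, draw $\rho$ independently and uniformly from $\{1,\dots,a\tau'\}$.

Whenever the current component contains $y$, its root is weakly reachable from $y$ in $J''$. No vertex is a root twice, so this happens at most $\tau'$ times. Each time, $y$ is deleted with conditional probability at most $1/(a\tau')$. This step therefore deletes $y$ with probability at most $1/a$.

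The three deletion probabilities sum to at most $h/a$. By Lemma 4.3, each new part has at most $(h-2)a\tau'\le h^2a^{2h-2}$ vertices, and the quotient has treewidth at most $h-2$. □

### 4.3 General classes

**Proposition 4.5.** *Let $\mathcal G$ be minor-closed of exponent $w$, with $K_h\notin\mathcal G$ and $h\ge3$. For $R\ge2$ and $\alpha\le1/4$, every $J\in\mathcal G$ is $(R,N,M,\alpha/2)$-bundled with*
$$N\le\min\Big\{\binom{R+h-2}{h-2},\ O_{\mathcal G}(R^w\log R)\Big\},\qquad \log M=O_h\Big(\log\frac R\alpha\Big).$$

*Proof.* Apply Lemma 4.4 with $a=\lceil2h(R+1)/\alpha\rceil$, and use its parts as bundles. The quotient $H$ has treewidth at most $h-2$. It is a minor of $J$, so $H\in\mathcal G$.

Fix $X\in\mathcal T_{w+1}\setminus\mathcal G$. Then $H$ is $X$-minor-free and $\mathrm{rtd}_2(X)\le w+2$. Facts 2.3 and 2.5 bound $\mathrm{wcol}_R(H)$ by the stated minimum.

Choose an order attaining $\mathrm{wcol}_R(H)$. Let $W(v)$ consist of the parts weakly $R$-reachable from the part of $v$, and let it be empty if $v$ was deleted.

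A path with at most $R$ edges survives with probability at least $1-(R+1)h/a\ge1-\alpha/2$. If it survives, the earliest part that it meets is in the lists of both its ends. □

## 5 Lower Bounds

### 5.1 Encoding a word in a vertex

For integers $w,t\ge0$, put $L=\binom{w+t}{w}$. We define a tree $T_{w,t}$ on $\{1,\dots,L\}$, rooted at $L$.

If $w=0$ or $t=0$, it is a single vertex. Otherwise let $L'=\binom{w+t-1}{w}$. Place $T_{w,t-1}$ on the first $L'$ integers and a translate of $T_{w-1,t}$ on the rest, and add the edge $\{L',L\}$. By induction, each child is smaller than its parent, and each $i$ has depth $\ell(i)\le t$.

Fix $m\ge2$. The vertices of the graph $G_{w,t}$ are the non-empty words over $\{1,\dots,m\}$ of length at most $L$. Two words are adjacent if one is a prefix of the other and their lengths are adjacent in $T_{w,t}$.

**Lemma 5.1 (Distances detect prefixes).** *Let $x$ be a word of length $L$. If $u$ is a prefix of $x$, then $d(x,u)=\ell(|u|)$. Otherwise $d(x,u)\ge\ell(|u|)+2$, possibly infinite.*

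*Proof.* Taking lengths maps a walk from $x$ to $u$ to an equally long walk from $L$ to $|u|$ in $T_{w,t}$. A walk in a tree is either the unique path between its ends or at least two edges longer.

Along the unique path the integers decrease. In that case every step of the original walk passes to a prefix, so $u$ is a prefix of $x$. Conversely, if $u$ is a prefix of $x$, the prefixes of $x$ realize this path. □

**Lemma 5.2.** *$G_{w,t}\in\mathcal T_w$. For $w\ge1$, it is obtained from its one-letter words by $w$-attachments.*

*Proof.* If $w=0$ or $t=0$, the graph consists of $m$ isolated one-letter words. Otherwise the words of length at most $L'$ induce $G_{w,t-1}$. For each word $v$ of length $L'$, its proper extensions induce a copy of $G_{w-1,t}$ whose only outside neighbour is $v$. The claim follows by induction on $w+t$. □

Now let $w,t\ge1$, and form a connected graph $G^*$ with unit edge lengths as follows.

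1. Take $k$ disjoint copies of $G_{w,t}$.
2. Join each one-letter word of each copy to a common new vertex by its own path of $t+1$ edges.
3. To each word $u$, attach a pendant path of $t-\ell(|u|)$ edges. Call its end $q_u$, with $q_u=u$ if the path has no edges.

Building the joining paths first, then the copies, and then the pendant paths shows that $G^*\in\mathcal T_w$.

A path between two words through the common vertex has at least $2t+2$ edges. So for every word $x$ of length $L$, Lemma 5.1 gives
$$d(x,q_u)\ \begin{cases}=t&\text{if $u$ is a prefix of $x$ in the same copy,}\\ \ge t+2&\text{otherwise.}\end{cases}\tag{1}$$

### 5.2 Privacy and space

**Theorem 5.3.** *Let $w,t,k\ge1$ be integers, $1<c<1+2/t$ and $0<\alpha\le1/4$. Put $L=\binom{w+t}{w}$. There is a connected unit-length graph in $\mathcal T_w$ on which every $(c,t,\alpha)$-representation has the following properties.*

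*(a) If it is $(\varepsilon,\delta)$-differentially private with $\delta\le1/8$, then*
$$\varepsilon\ge\frac L{39}\ln\frac1\alpha-\ln8.$$

*(b) Whether or not it is private, some input has a release of expected length at least*
$$\frac{kL}{312}\log_2\frac1\alpha-\frac12.$$

*Proof.* Use $G^*$ with $m=1+\lfloor1/(4\alpha)\rfloor$. Then $m\ge2$, $(m-1)\alpha\le1/4$ and $m^3\ge4m>1/\alpha$.

An *answer table* lists an answer to every query $q_u$. In each copy, it determines a guess for the letter following any word $u$ of length less than $L$, including the empty word. The guess is the least $j<m$ for which $q_{uj}$ is accepted, or $m$ if there is none.

For $1\le n\le k$, let $\mathbf x=(x^1,\dots,x^n)$ consist of one word of length $L$ from each of the first $n$ copies. A table *fits* $\mathbf x$ if at most $nL/3$ letters of $\mathbf x$ differ from the guess at the prefix preceding them.

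*Step 1 (a release often fits its input).* Encode $S=\{x^1,\dots,x^n\}$ and let the decoder fill in the table. Since $ct<t+2$, (1) shows that each answer is the correct prefix indicator with probability at least $1-\alpha$.

Each guess along $\mathbf x$ depends on $m-1$ answers, so it is wrong with probability at most $1/4$. By Markov's inequality, the table fits $\mathbf x$ with probability at least $1/4$.

*Step 2 (a fixed table fits few inputs).* Fix a table and reveal a uniformly random $\mathbf x$ letter by letter. The number of wrong guesses is $\mathrm{Bin}(nL,1-1/m)$. The relevant Chernoff exponent is
$$\mathrm{KL}\Big(\frac13\,\Big\|\,1-\frac1m\Big)=\frac13\ln\frac{4m^3}{27(m-1)}\ge\frac{\ln m}{13}.$$
The inequality is checked directly for $m=2$, and follows from $4m^2/27\ge m^{1/4}$ for $m\ge3$. The table therefore fits with probability at most $m^{-nL/13}\le\alpha^{nL/39}$.

*Step 3 (privacy).* Take $n=1$. The table is a post-processing of the release and the seed. For every $x$, Step 1 and privacy give
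$$\frac14\le e^\varepsilon\Pr[\text{the table of }\mathsf{Rep}(\emptyset)\text{ fits }x]+\frac18.$$
Averaging over $x$ and using Step 2 yields $1/8\le e^\varepsilon\alpha^{L/39}$, which is (a).

*Step 4 (space).* Take $n=k$ and a uniform $\mathbf x$. Suppose that every input has expected release length at most $s$. By Step 1 and Markov's inequality, with probability at least $1/8$ the release has at most $8s$ bits and its table fits $\mathbf x$.

The seed and any coins of the decoder are independent of $\mathbf x$. Once they are fixed, releases of at most $8s$ bits yield at most $2^{8s+1}$ tables. Step 2 gives $1/8\le2^{8s+1}\alpha^{kL/39}$, which is (b). □

*Remark 5.4 (Bounded degree does not help).* For $w=2$ the graph is planar. Replace each vertex by a tree of very short edges, following a planar embedding, so that the maximum degree becomes three. Distances change arbitrarily little and $ct<t+2$ is strict. The theorem therefore holds on weighted planar graphs of maximum degree three, with $r$ slightly above $t$.

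## 6 Optimality and Open Problems

### 6.1 Proof of Theorem 1.2

*Upper bound.* Choose $h\ge3$ with $K_h\notin\mathcal G$. In Theorem 3.3 we have $3\le R=O_h(1/\eta)$, and Proposition 4.5 gives
$$\varepsilon=O_{\mathcal G}\Big(N\log\frac1{\eta\alpha}\Big),\qquad N=O_{\mathcal G}\Big(\eta^{-w}\log\frac2\eta\Big).$$
For $K_h$-minor-free graphs, the binomial bound in that proposition gives $N=O_h(\eta^{-(h-2)})$. Taking $h=w+2$ covers treewidth at most $w$. For planar graphs, Proposition 4.1 gives $N=O(\eta^{-2})$ and $M=O(1/\eta)$.

*Lower bound.* Querying $x$ on the inputs $\emptyset$ and $\{x\}$ shows that, for $\delta\le1/8$,
$$\varepsilon\ge\ln\frac{1-\alpha-\delta}{\alpha}\ge\frac12\ln\frac1\alpha.\tag{2}$$
This settles $w=0$.

For $w\ge1$ we have $\mathcal T_w\subseteq\mathcal G$. Put $t=\lceil2/\eta\rceil-1$, so that $1/\eta\le t<2/\eta$ and $\binom{w+t}{w}\ge\eta^{-w}/w!$. Apply Theorem 5.3(a), and use (2) to absorb the additive constant. □

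The space bounds of Section 1.3 follow in the same way from Theorems 3.3 and 5.3(b). The additive constant is again harmless, because the releases of $\emptyset$ and $\{x\}$ cannot both be the empty string with probability above $3/4$.

### 6.2 Further consequences

**Exact thresholds.** With unit lengths and integer $r\ge1$, the choice $c=1+1/(2r)$ decides exactly whether $d(q,S)\le r$. On planar graphs at constant error $\alpha\le1/4$, the worst-case privacy parameter and bits per element thus lie between $\Omega(r^2)$ and $O(r^2\log(2r))$. The case $k=1$ of the lower bound applies also to the planar distance sketches of [8].

**Growing treewidth.** Theorem 5.3 is uniform in $w$. For fixed $c<3$, treewidth $w$ forces $\varepsilon=\Omega_c(w^{\lceil2/(c-1)\rceil-1})$ in the worst case. At $c=1+1/w$ it forces $\varepsilon=\Omega(2^w)$.

### 6.3 Further directions

Two logarithmic gaps remain. We do not know whether $\log\frac1{\eta\alpha}$ can be replaced by $\log\frac1\alpha$ for planar graphs, or even for trees. We also do not know whether the additional factor $\log(2/\eta)$ is needed for any class.

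The hard graphs have size exponential in $\binom{w+t}{w}$. At constant error this is unavoidable, since randomized response on each of $n$ vertices gives $\varepsilon\le\ln(n/\alpha)$. For a small network, the bounds of [4] may therefore be better than ours.

## 7 Conclusion

For every fixed $c>1$, excluding a minor bounds the privacy cost independently of the size of the network, including the range $c<3$ where partitions give no such bound. As $c$ approaches $1$, the cost grows as an integer power of $1/(c-1)$, up to logarithmic factors. That power is determined by which families $\mathcal T_w$ the class contains. For planar graphs it is two.

## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar. Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs. In *STOC*, 2014.

[2] M. Alaggan, S. Gambs, and A.-M. Kermarrec. BLIP: Non-interactive differentially-private similarity computation on Bloom filters. In *SSS*, 2012.

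[3] T. Andreae. On a pursuit game played on graphs for which a minor is excluded. *Journal of Combinatorial Theory, Series B*, 41, 1986.

[4] P. Cesaretti. Differentially private distance-sensitive set representations for general metrics. Full version.

[5] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, and C. Than. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. In *SODA*, 2024. arXiv:2308.00555.

[6] V. Chepoi, B. Estellon, and Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete & Computational Geometry*, 37, 2007.

[7] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics*, 27, 2020.

[8] L. Esperet, N. Harms, and A. Kupavskii. Sketching distances in monotone graph classes. In *APPROX/RANDOM*, 2022.

[9] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 44, 2015.

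[10] M. Grohe, S. Kreutzer, R. Rabinovich, S. Siebertz, and K. Stavropoulos. Coloring and covering nowhere dense graphs. *SIAM Journal on Discrete Mathematics*, 32, 2018.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[12] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, and S. Siebertz. On the generalised colouring numbers of graphs that exclude a fixed minor. *European Journal of Combinatorics*, 66, 2017. arXiv:1602.09052.

[13] J. Hodor, H. La, P. Micek, and C. Rambaud. Weak coloring numbers of minor-closed graph classes. In *SODA*, 2025.

[14] J. Hodor, H. La, P. Micek, and C. Rambaud. Centered colorings and weak coloring numbers in minor-closed graph classes. arXiv:2603.13097, 2026.

[15] T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Transactions on Algorithms*, 9, 2013.

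[16] G. Joret and C. Rambaud. Neighborhood complexity of planar graphs. *Combinatorica*, 44, 2024.

[17] A. Kirsch and M. Mitzenmacher. Distance-sensitive Bloom filters. In *ALENEX*, 2006.

[18] J. Li and M. Parter. Planar diameter via metric compression. In *STOC*, 2019.

[19] S. Patel, G. Persiano, J. Y. Seo, and K. Yeo. Differentially private set representations. In *NeurIPS*, 2024. arXiv:2501.16680.

[20] M. Sokołowski. Bounds on half graph orders in powers of sparse graphs. *Electronic Journal of Combinatorics*, 30, 2023.

[21] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 51, 2004.
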